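# Distributed Online Optimization with Agents That Forget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for distributed online optimization with stochastic agent availability assume that a returning agent finds its memory intact. We remove this assumption. In each round, each of $N$ agents is active with probability $p$, and an inactive agent has its memory erased with probability $r>0$. We prove that every vertex-transitive network of bounded degree has a sharp threshold $p_c$ for learning. Below $p_c$, any algorithm that keeps a constant fraction of the agents predicting has linear regret. Above $p_c$, a variant of FTRL whose messages hold four vectors has network regret $\widetilde O(\sqrt{d_GT})$ for all horizons $T\le e^{cN}$, where $d_G$ is the diameter of the network. Up to logarithms, this matches a dimension-free lower bound that holds even for agents who never forget. The fraction of agents that predict and the exponential horizon are also optimal. The main step is a new theorem on oriented percolation: on all these graphs, the lifetime of information jumps from logarithmic to exponential at a single point, above which information spreads in time nearly linear in the diameter.

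## 1 INTRODUCTION

In distributed online optimization (DOO), the nodes of a network receive adversarial convex losses. By talking only to their neighbors, they try to predict as well as the best fixed action for the whole network (Yan et al., 2013; Hosseini et al., 2013). For reliable networks, Wan et al. (2024) found the optimal dependence of the regret on the spectral gap. Motivated by failing machines and by devices that are switched off, Achddou et al. (2024) let each agent be active with probability $p$, and showed that regret of order $\sqrt T$ remains attainable.

Their agents come back with their state intact. A machine that crashes, or a client that is replaced by a new one, does not. The difference is fundamental. With persistent memory, unavailability only delays information. Without it, information is destroyed, and what has been learned survives only if it is passed on faster than it is erased. At a constant crash rate, every agent is wiped within $O(\log N)$ rounds. We ask when such a network can learn, and at what cost.

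We answer both questions for all vertex-transitive graphs of bounded degree, a class that includes cycles, tori and Cayley expanders. Let $p_c$ be the availability at which the network can just barely remember one bit for $N$ rounds. Slightly above $p_c$, it learns about as fast as a network with perfect memory.

**Main contributions.** Fix the degree, the crash probability $r$, and a margin $\varepsilon>0$.

- For $p\ge p_c+\varepsilon$, our algorithm Relay-FTRL has expected network regret $\widetilde O(\sqrt{d_GT})$ for all $T\le e^{cN}$. It uses no stable storage and no leader (Theorem 1).
- For $p\le p_c-\varepsilon$, every algorithm that keeps a constant fraction of the agents predicting has linear regret. Above the threshold, the same holds for every algorithm that keeps a larger fraction predicting than Relay-FTRL does (Theorem 2).
- On each of these graphs, regret $\widetilde\Omega(\sqrt{d_GT})$ is unavoidable in high dimension, even if no agent ever forgets (Theorem 3).
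- We prove a sharp phase transition for the flow of information, with constants that do not depend on the geometry of the graph (Theorem 4).

**Technical challenges.** The agents that know a given fact evolve as a discrete-time contact process. We need this process, just above its critical point, to survive for exponentially long and to spread at linear speed. The known proofs of such statements use the geometry of lattices or of trees, which a general transitive graph lacks.

We use decision trees instead. The OSSS inequality is a standard tool in the subcritical phase, where small clusters are cheap to explore. Our observation is that survival is also cheap to certify. A depth-first search follows one thin path, and by symmetry it rarely touches any given node. OSSS then shows that, after a small increase of $p$, any set of $n$ agents does as well as $cn$ independent searches. This gives a single inequality (Lemma 6), from which we derive both the exponential lifetime and the linear speed.

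## 2 SETTING AND NOTATION

The communication network $G=(V,E)$ is connected, with $N$ nodes, degree $\Delta$ and diameter $d_G$. It is *vertex-transitive*: any node can be mapped to any other by an automorphism. The set $\mathcal N_v$ consists of $v$ and its neighbors, and $\bar\Delta=\Delta+1$.

The decision space $\mathcal X\subset\mathbb R^d$ is convex and compact. The local losses $\ell_t(v,\cdot)$ are fixed in advance, convex, and $L$-Lipschitz for a norm $\|\cdot\|$. We write $\nabla\ell_t(v,x)$ for a fixed choice of subgradient, with dual norm at most $L$.

In each round, independently of everything else, each agent is

- *active* with probability $p$,
- *asleep* with probability $(1-p)(1-r)$, or
- *crashed* with probability $(1-p)r$.

A sleeping agent does nothing. A crashed agent loses its entire memory, and keeps only its program and access to the round number. The case $r=0$ is the $p$-uniform model of Achddou et al. (2024). We take any $r\in(0,1]$.

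Let $S_t$ be the set of active agents. In each round $t=1,\dots,T$:

1. Each $v\in S_t$ either abstains, or predicts $x_t(v)\in\mathcal X$ and observes $\nabla\ell_t(v,x_t(v))$.
2. Each $v\in S_t$ then finds out which neighbors are active, and all active agents simultaneously send one message to their active neighbors.

Let $Q_t\subseteq S_t$ be the set of agents that predict. The *network loss* $\bar\ell_t=\frac1{|S_t|}\sum_{u\in S_t}\ell_t(u,\cdot)$ averages over all active agents, including those that abstain. The *network regret* and the *coverage* are

$$
\bar R_T=\max_{x\in\mathcal X}\sum_{t=1}^T\frac1{|S_t|}\sum_{v\in Q_t}\big(\bar\ell_t(x_t(v))-\bar\ell_t(x)\big),
\qquad
\mathrm{cov}_T=\frac1{pNT}\,\mathbb E\sum_{t=1}^T|Q_t|,
$$

where rounds with $S_t=\emptyset$ are skipped. If nobody abstains, $\bar R_T$ is the network regret of Achddou et al. (2024).

**Remark 1.** Abstention has to be allowed, because an agent that has just restarted knows nothing. By Theorem 2 with $h=1$, coverage $1$ forces linear regret whenever $p<1$.

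**Remark 2.** Gossiping cumulative gradients fails for every $r>0$ and $p<1$. Each round erases an expected fraction $r(1-p)$ of the accumulated vectors, so their average norm stays below $L/(r(1-p))$ in expectation. With a learning rate of order $T^{-1/2}$, the predictions stay near their starting point.

**Flow of information.** The *node* $(v,t)$, at *level* $t$, stands for the memory of $v$ at the start of round $t$. There is an *arrow* from $(u,t)$ to $(v,t+1)$ if $u,v\in S_t$ and $v\in\mathcal N_u$, or if $u=v$ is asleep. We write $(u,s)\to(v,t)$ if a path of arrows joins the two nodes. Information travels only along such paths. Extending the rounds to all $t\in\mathbb Z$, let

$$
\xi_t^A=\{v:(u,0)\to(v,t)\text{ for some }u\in A\},\qquad \theta_t=\theta_t(p)=\mathbb P_p\big(\xi_t^{\{v\}}\ne\emptyset\big).
$$

The arrows of one round form a symmetric relation, and rounds are i.i.d. Hence the process is invariant under time reversal. In particular, $\theta_t$ is also the probability that a given node is reached from $t$ levels below.

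The *threshold* $p_c=p_c(G,r)$ is the value of $p$ at which $\mathbb P_p(\xi_N^V\neq\emptyset)=1/2$. For large $N$ it exists and is unique, since this probability is an increasing polynomial in $p$ that is at most $N(1-r)^N$ at $0$ and equals $1$ at $1$.

**Constants.** We fix $\varepsilon\in(0,1]$. The letters $c,C$ denote positive constants that depend only on $\Delta,r,\varepsilon$ and may change from line to line. We always assume $N\ge C$.

## 3 THE RELAY-FTRL ALGORITHM

Let $\psi$ be a regularizer that is $\mu$-strongly convex for $\|\cdot\|$, and let $D^2=\max_{\mathcal X}\psi-\min_{\mathcal X}\psi$. Time is divided into blocks $I_k=\{(k-1)B+1,\dots,kB\}$.

Sums cannot be maintained by averaging when their summands keep being erased. Relay-FTRL therefore only copies. It stores *records* $(k,z,s,U)$, made of a block index, a cumulative gradient, a sampling time and a priority. In each block, the priorities elect one gradient among those that survive.

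> **Algorithm 1: Relay-FTRL**, run by each agent $v$
>
> **Input:** block length $B$ and learning rate $\eta$.
>
> **Initialization** (in round 1 only): store $(k,0,(k-1)B+1,0)$ for $k=1,2,3$.
>
> **In each round $t\in I_k$ in which $v$ is active:**
> 1. Discard the records with index less than $k$.
> 2. If there is no record with index $k$, abstain. Otherwise let it be $(k,z,s,U)$, and:
>    - predict $x_t(v)=\arg\min_{x\in\mathcal X}\{\langle z,x\rangle+\psi(x)/\eta\}$ and observe the gradient $g$;
>    - if $t=s$, create the record $(k+3,z+g,s',U')$, with $s'$ uniform in $I_{k+3}$ and $U'$ uniform in $[0,1]$.
> 3. Exchange all records with the active neighbors. For each index, keep the record with the highest priority.

Each message, and each agent's memory between rounds, holds at most four records. The parameters $G$, $p$ and $r$ enter only through the choice of $B$.

## 4 UPPER BOUNDS

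All proofs of theorems are in the appendix.

**Theorem 1.** *Let $p\ge p_c+\varepsilon$ and $T\le e^{cN}$. Run Relay-FTRL with $B=\lceil Cd_G\log^2N\,\log(NT)\rceil$ and $\eta=(D/L)\sqrt{\mu B/T}$. Then $\mathrm{cov}_T\ge\theta_B-1/N\ge c$, and*

$$
\mathbb E[\bar R_T]\le C\,DL\,\log N\,\sqrt{\frac{d_G\,T\log(NT)}{\mu}}.
$$

**Comparison with previous bounds.** We know of no earlier regret bound for DOO under a constant rate of memory loss, so we compare with bounds for $r=0$. Let $\kappa$ be the condition number of the Laplacian of $G$. For constant $p$, Achddou et al. (2024, Corollary 1) obtain regret of order $\kappa N^{1/4}\sqrt T$. Ignoring logarithms, the factors in front of $\sqrt T$ are as follows.

| Network | Achddou et al., no memory loss | Theorem 1, with memory loss |
|---|---|---|
| Cycle | $N^{9/4}$ | $N^{1/2}$ |
| Two-dimensional torus | $N^{5/4}$ | $N^{1/4}$ |
| Cayley expander | $N^{1/4}$ | $1$ |

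For $p=1$, accelerated gossip gives $\widetilde O(\kappa^{1/4}\sqrt T)$ (Wan et al., 2024). Since $d_G=O(\sqrt\kappa\log N)$ (Alon and Milman, 1985), Theorem 1 retains this rate throughout the supercritical phase.

## 5 LOWER BOUNDS

The next two results allow unlimited messages, shared randomness, and observation of the whole local loss by every active agent. An algorithm *has coverage $\gamma$* if $\mathrm{cov}_T\ge\gamma$ on every loss sequence. Let $D_{\mathcal X}$ be the diameter of $\mathcal X$ for $\|\cdot\|$.

**Theorem 2.** *For every $\mathcal X$, every algorithm with coverage $\gamma$ and every integer $h\ge1$, there are linear losses such that*

$$
\mathbb E[\bar R_T]\ge\frac{p\,(\gamma-\theta_h)}{12\,h\min\{N,\bar\Delta^h\}}\;LD_{\mathcal X}T. \tag{1}
$$

*In particular, the worst-case expected regret is at least:*

*(a) $c\gamma^CpLD_{\mathcal X}T$, if $p\le p_c-\varepsilon$;*

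*(b) $c_\zeta LD_{\mathcal X}T$, if $p,T,B$ are as in Theorem 1, $\gamma\ge\theta_B+\zeta$ for some $\zeta>0$, and $N\ge1/c_\zeta$, where $c_\zeta>0$ depends only on $\zeta,\Delta,r,\varepsilon$;*

*(c) $e^{-O(N)}LD_{\mathcal X}T$, for any fixed $p\in(0,1)$ and $\gamma>0$.*

Part (a) shows that the threshold is sharp, and part (b) that the coverage of Relay-FTRL is asymptotically optimal. By part (c), the rate of Theorem 1 cannot hold beyond exponential horizons.

**Theorem 3.** *Let $\mathcal X$ be the Euclidean unit ball, $d\ge T\ge d_G$ and $N\ge2/\gamma$. For every $r\in[0,1]$ and every algorithm with coverage $\gamma$, there are losses such that*

$$
\mathbb E[\bar R_T]\ge c_0\,\gamma^{5/2}p^2L\sqrt{\frac{d_GT}{\log N}},
$$

*where $c_0>0$ is an absolute constant.*

Theorem 3 includes $r=0$. Above the threshold, forgetting therefore determines how many agents can predict, but changes the dimension-free minimax regret by at most logarithmic factors.

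## 6 THE INFORMATION PROCESS

Call a window $[s,t]$ *coupled* if $(u,s)\to(v,t)$ holds whenever $(u,s)$ reaches level $t$ and $(v,t)$ is reached from level $s$. In a coupled window, everything that survives reaches everyone who remembers anything from its start. By splicing paths, a window that contains a coupled window is itself coupled.

**Theorem 4.** *If $p\le p_c-\varepsilon$, then*

*(i) $\theta_t\le Ce^{-ct}$ for all $t$.*

*If $p\ge p_c+\varepsilon$, then*

*(ii) $\mathbb P_p(\xi_t^A=\emptyset)\le Ce^{-c|A|}+te^{-cN}$ for all $A\subseteq V$ and all $t$;*

*(iii) for some $\tau\le Cd_G\log^3N$, a window of length $B$ is coupled with probability at least $1-N^{-3\lfloor B/\tau\rfloor}$.*

Thus the network forgets everything in $O(\log N)$ rounds below the threshold, and remembers for $e^{\Omega(N)}$ rounds above it.

Let $p\ge p_c+\varepsilon$ and $k\le N$. A nonempty set reaches size at least $k$ if $k$ connected agents, one of which is in the set, all stay active for $k$ rounds. This has probability at least $\varepsilon^{k^2}$, so (ii) gives

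$$
\theta_t\ge\varepsilon^{k^2}\big(1-Ce^{-ck}-te^{-cN}\big),\qquad
\theta_h-\theta_t\le(1-\varepsilon^{k^2})^{\lfloor h/k\rfloor}+Ce^{-ck}+te^{-cN}. \tag{2}
$$

**Location of the threshold.** Every limit point $p_*$ of $p_c$ along graphs with $N\to\infty$ satisfies

$$
\frac r\Delta\le\frac{p_*^2}{1-p_*}\le C_0\,r,
$$

where $C_0$ is absolute. So the threshold is of order $\sqrt r$, and stays below $1$ even when $r=1$.

The first inequality holds because counting paths gives $\theta_t\le(1-r(1-p)+\Delta p^2)^t$. For the second, take a geodesic $v_0,v_1,\dots$ and cut time into intervals of $n$ rounds. Call $(i,k)$ good if, during interval $k$, neither $v_i$ nor $v_{i+1}$ crashes and they are active together at least once. This fails with probability at most $2nr(1-p)+e^{-np^2}$, which a suitable $n$ makes small when $r(1-p)\le p^2/C_0$. The good sites form a 1-dependent oriented percolation. At high density it survives with probability at least $1/2$ (Liggett et al., 1997), which rules out (i) for large $N$.

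**Cycles and tori.** On $\mathbb Z_n^k$, the value of $\theta_t$ equals its value on $\mathbb Z^k$ once $n>2t+1$. By (i) and (2), $p_c$ converges as $n\to\infty$ to the critical point of the process on $\mathbb Z^k$.

## 7 OPEN PROBLEMS

Our constants deteriorate quickly as $\varepsilon\to0$, and we do not determine the regret at $p_c$ itself. We also rely on bounded degree and on transitivity. Without transitivity, agents have different chances of being heard, so the elected gradient is biased and the right notion of threshold is unclear. Finally, we do not know which of the logarithmic factors in Theorem 1 are necessary.

## References

- J. Achddou, N. Cesa-Bianchi, H. Qiu (2024). Distributed online optimization with stochastic agent availability. arXiv:2411.16477.
- M. Aizenman, D. Barsky (1987). Sharpness of the phase transition in percolation models. *Comm. Math. Phys.*
- N. Alon, V. Milman (1985). $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators. *J. Combin. Theory B.*
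- J. Augustine, G. Pandurangan, P. Robinson, E. Upfal (2012). Towards robust and efficient computation in dynamic peer-to-peer networks. *SODA.*
- L. Babai, M. Szegedy (1992). Local expansion of symmetrical graphs. *Combin. Probab. Comput.*
- C. Bezuidenhout, G. Grimmett (1990). The critical contact process dies out. *Ann. Probab.*
- S. Diskin, P. Easo, R. Radhakrishnan, B. Sudakov, V. Tassion (2026). Supercritical sharpness of percolation. Preprint.
- H. Duminil-Copin, A. Raoufi, V. Tassion (2019). Sharp phase transition for random-cluster and Potts models via decision trees. *Ann. of Math.*
- R. Durrett, X.-F. Liu (1988). The contact process on a finite set. *Ann. Probab.*
- C. Dwork, D. Peleg, N. Pippenger, E. Upfal (1988). Fault tolerance in networks of bounded degree. *SIAM J. Comput.*
- J. Hendrickx, S. Martin (2017). Open multi-agent systems: gossiping with random arrivals and departures. *CDC.*
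- S. Hosseini, A. Chapman, M. Mesbahi (2013). Online distributed optimization via dual averaging. *CDC.*
- Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos (2021). Optimization in open networks via dual averaging. *CDC.*
- T. Hutchcroft (2020). New critical exponent inequalities for percolation and the random cluster model. *Probab. Math. Phys.*
- T. Kuczek (1989). The central limit theorem for the right edge of supercritical oriented percolation. *Ann. Probab.*
- I. Kuruzov, A. Murzina (2026). Robust decentralized optimization under node failures via adaptive regularization. arXiv:2607.09939.
- S. Lalley, W. Su (2017). Contact processes on random regular graphs. *Ann. Appl. Probab.*
- J. Lei, P. Yi, Y. Hong, J. Chen, G. Shi (2020). Online convex optimization over Erdős–Rényi random networks. *NeurIPS.*
- T. Liggett, R. Schonmann, A. Stacey (1997). Domination by product measures. *Ann. Probab.*
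- M. Menshikov (1986). Coincidence of critical points in percolation problems. *Soviet Math. Dokl.*
- D. Mosk-Aoyama, D. Shah (2008). Fast distributed algorithms for computing separable functions. *IEEE Trans. Inf. Theory.*
- T. Mountford (1993). A metastable result for the finite multidimensional contact process. *Canad. Math. Bull.*
- T. Mountford, J.-C. Mourrat, D. Valesin, Q. Yao (2016). Exponential extinction time of the contact process on finite graphs. *Stochastic Process. Appl.*
- J.-C. Mourrat, D. Valesin (2016). Phase transition of the contact process on random regular graphs. *Electron. J. Probab.*
- A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro (2009). Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*
- R. O'Donnell, M. Saks, O. Schramm, R. Servedio (2005). Every decision tree has an influential variable. *FOCS.*
- F. Orabona (2019). A modern introduction to online learning. arXiv:1912.13213.
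- H. Qiu, M. Zhang, J. Achddou (2026). Decentralized online convex optimization with unknown feedback delays. arXiv:2601.07901.
- Y. Wan, T. Wei, M. Song, L. Zhang (2024). Nearly optimal regret for decentralized online convex optimization. *COLT.*
- M. Weinberger, E. Ordentlich (2002). On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory.*
- F. Yan, S. Sundaram, S. Vishwanathan, Y. Qi (2013). Distributed autonomous online learning: regrets and intrinsic privacy-preserving properties. *IEEE Trans. Knowl. Data Eng.*
- S. Yang, W. Yang, W. Jiang, Y. Wan, L. Zhang (2026). Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334.

## A Additional related works

DOO has been studied with random links (Lei et al., 2020), delayed feedback (Qiu et al., 2026) and compressed messages (Yang et al., 2026), always with persistent memory. Work on open networks lets agents arrive or leave (Hendrickx and Martin, 2017; Hsieh et al., 2021; Kuruzov and Murzina, 2026), but does not identify the rate of turnover that a given sparse network can sustain. Giving up on a fraction of the agents follows almost-everywhere agreement (Dwork et al., 1988), which Augustine et al. (2012) study under churn on expanders.

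For the contact process, the jump from logarithmic to exponential lifetime is known on lattice boxes (Durrett and Liu, 1988; Bezuidenhout and Grimmett, 1990; Mountford, 1993) and on random regular graphs (Mourrat and Valesin, 2016; Lalley and Su, 2017). On general graphs of bounded degree, Mountford et al. (2016) prove an exponential lifetime above the critical point of the line, which can be far from that of the graph. Diskin et al. (2026) prove supercritical sharpness for unoriented percolation on infinite transitive graphs. We are not aware of a result like Theorem 4(ii)–(iii) for an oriented model on general transitive graphs.

Several of our tools are borrowed. Lemma 4 follows Duminil-Copin et al. (2019), with an iteration in the style of Menshikov (1986). Ghost variables go back to Aizenman and Barsky (1987), and Hutchcroft (2020) combined them with OSSS. Our cut levels are a version of the break points of Kuczek (1989). Relay-FTRL combines the flooding of random extrema (Mosk-Aoyama and Shah, 2008) with interleaved learners (Weinberger and Ordentlich, 2002).

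## B Preliminary results

Functions on $V$ are row vectors, and $\lambda(A)=\sum_{v\in A}\lambda(v)$. A matrix $F$ is *invariant* if $F(gu,gv)=F(u,v)$ for every automorphism $g$. By transitivity, all row sums and column sums of an invariant matrix are equal.

We encode the state of $v$ in round $t$ by two independent bits. The first has mean $p$ and says that $v$ is active. The second has mean $1-r$ and says that $v$ keeps its memory if inactive. Arrows are increasing in the bits. To *expand* $(v,t)$ is to query the round-$t$ bits of $\mathcal N_v$, which reveals the children of $(v,t)$. Each bit is queried by the expansions of at most $\bar\Delta$ nodes.

We use the two-function OSSS inequality (O'Donnell et al., 2005). Take independent bits with means $p_e$ and an event $\mathcal E$. If $g\in\{0,1\}$ is computed by a decision tree that queries bit $e$ with probability $\delta_e$, then

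$$
\operatorname{Cov}(g,\mathbf 1_{\mathcal E})\le\sum_e\delta_e\,p_e(1-p_e)\,\mathbb P(e\text{ is pivotal for }\mathcal E).
$$

**Lemma 1.** *Let $0<p<1$ and $0<\alpha\le1$. Let $\mathcal E$ depend on the arrows of finitely many rounds and be preserved by adding arrows. Suppose that a randomized query algorithm accepts only when $\mathcal E$ holds. Suppose also that, under $\mathbb P_p$, it accepts with probability at least $\sigma$ and queries each bit with probability at most $\delta$. Then*

$$
\mathbb P_{p'}(\mathcal E^c)\le\exp\Big(-\frac{\alpha\sigma}{3\delta}\Big)\qquad\text{for all }p'\ge p+\alpha .
$$

*The event may also be increasing in extra independent bits, whose odds are then doubled on the left. If $\mathcal E$ is instead preserved by removing arrows, the bound holds for $p'\le p-\alpha$.*

*Proof.* For $0\le x\le\alpha/3$, let $\mathbb P^x$ multiply the odds of every bit by $e^x$. Under $\mathbb P^x$, run the algorithm, but report each queried $1$ as $0$ with the probability that restores the original law. The acceptance and query probabilities are unchanged, and acceptance still implies $\mathcal E$.

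For fixed internal coins, the output satisfies $g\le\mathbf 1_{\mathcal E}$, so $\operatorname{Cov}(g,\mathbf 1_{\mathcal E})=\mathbb E[g]\,\mathbb P^x(\mathcal E^c)$. Averaging OSSS over the coins and applying Russo's formula gives

$$
\sigma\,\mathbb P^x(\mathcal E^c)\le-\delta\,\tfrac{d}{dx}\mathbb P^x(\mathcal E^c).
$$

Integrating proves the bound for $\mathbb P^{\alpha/3}$. Under this law, an agent is active with probability at most $p+\alpha$, and crashes with probability at least $e^{-2\alpha/3}r(1-p)\ge r(1-p-\alpha)$. Its arrows are therefore dominated by those of $\mathbb P_{p'}$. The extra bits are handled by $e^{\alpha/3}\le2$. The decreasing case is symmetric, using $e^{2\alpha/3}\le1+\alpha$. ∎

**Lemma 2.** *Let $a,\alpha\in(0,1]$. Let $f_n(x)\in[0,1]$ be nonincreasing in $n\ge0$ and in $x\in[0,\alpha]$. Suppose that*

$$
f_n(x+y)\le\exp\Big(-\frac{ay}{k/n+f_k(x)}\Big)
$$

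*whenever $y\ge0$, $1\le k\le n$ and $f_k(x)\le1/2$. There is an absolute constant $c_0>0$ such that $f_k(0)\le c_0(a\alpha)^5$ implies $\sum_{n\ge0}f_n(\alpha)\le2k$.*

*Proof.* Let $m=\lceil C_0(a\alpha)^{-5/4}\rceil$ with $C_0$ large, and choose $c_0$ so that $f_k(0)\le m^{-4}$. Put

$$
m_j=m^{2^j},\qquad k_j=km_j/m,\qquad x_0=0,\qquad x_{j+1}=x_j+\frac{16\log m_j}{am_j}.
$$

Then $\sup_jx_j=O(m^{-4/5}/a)\le\alpha$. We claim that $f_{k_j}(x_j)\le m_j^{-4}$. If this holds for $j$, then $k_j/k_{j+1}+f_{k_j}(x_j)\le2/m_j$, and hence $f_{k_{j+1}}(x_{j+1})\le m_j^{-8}=m_{j+1}^{-4}$. It follows that

$$
\sum_nf_n(\alpha)\le k+\sum_jk_{j+1}m_j^{-4}\le k+k\sum_jm_j^{-2}\le2k.\qquad∎
$$

The next lemma is standard. Part (b) is a form of the isoperimetric inequality of Babai and Szegedy (1992).

**Lemma 3.** *Let $W$ be symmetric and stochastic, with $W(x,y)\ge w$ for all $y\in\mathcal N_x$.*

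*(a) If at least $2k$ factors in a product of doubly stochastic matrices equal $W$, every entry of the product is at most $\max\{2/N,\,2/(w\sqrt k)\}$.*

*(b) If $f:V\to[0,1]$ has sum $\Phi$ and $\bar f=fW$, then $\sum_y\bar f(y)(1-\bar f(y))\ge\frac{w^2}{d_G}\Phi(1-\Phi/N)$.*

*Proof.* (a) Let $f$ be a probability vector with $u=\|f\|_2^2>2/N$, and let $m=\max f\ge u$. At most $2/m<N$ nodes have $f\ge m/2$. So a path of at most $2/m$ edges leads from the maximum to a node with $f<m/2$. By Cauchy–Schwarz,

$$
\|f\|_2^2-\|fW\|_2^2\ge w^2\sum_{\{x,y\}\in E}(f(x)-f(y))^2\ge w^2m^3/8\ge w^2u^3/8 .
$$

Each factor $W$ thus increases $u^{-2}$ by at least $w^2/4$ while $u>2/N$, and no factor increases $u$. Split the product into two parts with at least $k$ factors $W$ each. The rows of the first part and the columns of the second have squared norm at most the stated bound. Cauchy–Schwarz concludes.

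(b) The left side is at least $w^2S$, where $S=\sum_y\sum_{x\in\mathcal N_y}f(x)(1-f(y))$. Along a geodesic $x_0,\dots,x_j$ with $j\ge1$, a union bound for independent Bernoulli variables of means $f(x_i)$ gives

$$
f(x_0)(1-f(x_j))\le\sum_{i<j}f(x_i)(1-f(x_{i+1})).
$$

Sum this over all ordered pairs, using uniformly random geodesics. Pairs of equal nodes appear in $S$ directly. By transitivity, each node is entered with total weight at most $Nd_G$. Hence $\Phi(N-\Phi)\le Nd_GS$. ∎

## C Proof of Theorem 4

Put $\beta=\varepsilon/5$. We show that the value of $\theta_{t_0}$ at one constant time $t_0$ decides everything. If it is small, we get exponential decay after lowering $p$ by $2\beta$. Otherwise we get (ii) and (iii) after raising $p$ by $3\beta$.

### C.1 The subcritical side

**Lemma 4.** *There is $\theta\in(0,1/4]$, depending only on $\Delta$ and $\beta$, with the following property. If $2\beta\le p<1$ and $\theta_t(p)\le2\theta$, then $\theta_n(p-2\beta)\le\exp(-\beta n/(24\bar\Delta t))$ for all $n\ge t$.*

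*Proof.* We decide the event $\xi_n^{\{v\}}=\emptyset$ as follows. Draw $j$ uniformly from $\{1,\dots,n\}$. Explore backward from all of level $j$, one level at a time, querying only the bits around nodes known to reach level $j$. This determines $\xi_j^{\{v\}}$. Then expand the descendants of that set up to level $n$.

By time reversal, a bit of round $i$ is queried with probability at most $\bar\Delta\theta_{j-i-1}$ if $i<j$, and at most $\bar\Delta\theta_{i-j}$ otherwise. So Lemma 1 applies with $\sigma=1-\theta_n$ and

$$
\delta=\frac{2\bar\Delta}n\sum_{i<n}\theta_i\le2\bar\Delta\Big(\frac kn+\theta_k\Big).
$$

Hence $f_n(x)=\theta_n(p-x)$ satisfies the hypothesis of Lemma 2 with $a=1/(12\bar\Delta)$ and $\alpha=\beta$. For $\theta$ small enough, we get $\sum_n\theta_n(p-\beta)\le2t$. Now apply Lemma 1 at $p-\beta$, with $\sigma=1/2$ and $\delta=4\bar\Delta t/n$. ∎

We fix this $\theta$ for the rest of the proof.

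### C.2 Depth-first search

Let $q_k(t,p)=\max_{|A|=k}\mathbb P_p(\xi_t^A=\emptyset)$, with $q_0=1$ and $q_k=0$ for $k>N$. Call $(p,H)$ *$K$-thin* if

$$
\beta\le p\le1-\beta,\qquad\theta_H(p)\ge\theta,\qquad\sum_{k\ge0}q_k(H,p)\le K .
$$

The *search from $v$ to level $\ell$* is a depth-first search along arrows from $(v,0)$. It takes the children of each node in an independent uniformly random order, and never visits a node twice. It stops with success when it first reaches level $\ell$, which happens with probability $\theta_\ell$.

Let $n_j$ be the number of nodes it visits at level $j$, and let $\ell\le H$. The order in which the search would meet the nodes of level $j$ depends only on what lies below level $j$. It visits the $(k+1)$-th of them only if none of the first $k$ reaches level $\ell$. Therefore

$$
\mathbb P_p(n_j>k)\le q_k(H,p). \tag{3}
$$

Now start the search from a uniformly random $v\in A$. The probability that the search from $v$ visits $(x,j)$ among its first $k$ nodes of level $j$ is an invariant matrix in $(v,x)$. Its row sums are at most $k$, and hence so are its column sums. With (3), each bit is thus queried with probability at most

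$$
\bar\Delta\big(k/|A|+q_k(H,p)\big). \tag{4}
$$

If $(p,H)$ is $K$-thin, then $\mathbb E[n_j]\le K$, and the same argument without truncation gives the bound

$$
\bar\Delta K/|A|. \tag{5}
$$

**Lemma 5.** *There is a constant $c_1\in(0,\theta]$ with the following property. Let $0<\alpha\le\beta$ and $\beta\le p\le1-\beta-\alpha$. If $\theta_H(p)\ge\theta$ and $q_k(H,p)\le c_1\alpha^5$, then $(p+\alpha,H)$ is $2k$-thin.*

*Proof.* A successful search certifies $\xi_H^A\ne\emptyset$. By Lemma 1 and (4), the functions $f_n(x)=q_n(H,p+x)$ satisfy the hypothesis of Lemma 2 with $a=\theta/(3\bar\Delta)$. ∎

### C.3 The main inequality

Let $W(x,\cdot)$ be the law of a uniformly random child of $(x,0)$, given that it has one. This matrix is invariant and symmetric. For $p\ge\beta$, it satisfies the hypothesis of Lemma 3 with $w=\beta^2/\bar\Delta$. Given $K\ge1$ and $\alpha\in(0,\beta]$, define

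$$
M=\Big\lceil\frac{576\bar\Delta K}{\alpha\theta^5}\Big\rceil,\qquad s_0=\Big\lceil\frac{2(r\beta)^{-M}}\theta\Big\rceil,\qquad\Lambda=\bar\Delta^{s_0}. \tag{6}
$$

**Lemma 6.** *Let $(p,H)$ be $K$-thin, with $H\ge\Lambda$ and $1\le\ell\le H$. There are an integer $m\in[1,\ell+1+s_0]$ and doubly stochastic matrices $P'$, $P=P'W$ and $R$ such that the following hold for all $p'\ge p+\alpha$.*

*(a) The largest entry $\pi$ of $P$ is at most $C\max\{\ell^{-1/2},1/N\}$.*

*(b) Put $\phi_A=\min\{1,\Lambda\mathbf 1_AP\}$. For all $A\subseteq V$ and $\lambda:V\to[0,1/M]$,*

$$
\mathbb E_{p'}\exp\big(-\lambda(\xi_m^A)\big)\le\exp\Big(-\frac{16}\Lambda\langle\phi_AR,\lambda\rangle\Big). \tag{7}
$$

*(c) Put $n=\lfloor c\min\{\sqrt H,N\}/\Lambda\rfloor$. For all $k\ge M$ and all $t$, we have $q_k(t,p')\le2e^{-k/M}+te^{-n/M}$.*

*The constants $c,C$ do not depend on $K$ or $\alpha$.*

*Proof.* All the objects below are defined under $\mathbb P_p$.

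*Step 1: the search spreads out.* Consider a search to level $\ell$. Call level $j$ a *cut* if the search succeeds and $n_j=1$. Levels $j$ and $j+1$ are both cuts if the first node visited at level $j$ has a child, and its first child reaches level $\ell$. This has probability $\theta_j\theta_1\theta_{\ell-j-1}\ge\theta^3$. Call the search *good* if this happens for at least $\theta^3\ell/2$ values of $j$. Since there are at most $\ell$ such values, the search is good with probability at least $\theta^3/2$.

Level $j$ is a cut with node $x$ exactly when the search to level $j$ ends at $x$ and the search from $(x,j)$ succeeds. These two searches use disjoint rounds. So the probability that the cuts are $0=j_0<\dots<j_b=\ell$, at the nodes $x_0,\dots,x_b$, equals

$$
\prod_{i<b}F_{j_{i+1}-j_i}(x_i,x_{i+1}).
$$

Here $F_h(x,y)$ is the probability that the search from $x$ to level $h$ ends at $y$ with no intermediate cut. Each $F_h$ is invariant, and so is a multiple of a doubly stochastic matrix. Moreover $F_1=\theta_1W$.

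Let $P'(v,\cdot)$ be the law of the endpoint of the search from $v$, given that it is good. Then $P'$ is a mixture of products of doubly stochastic matrices, each with at least $\theta^3\ell/2$ factors $W$. Lemma 3(a) now gives (a).

A *move* is a good search followed by one step to a random child. It succeeds with probability $\sigma_0\ge\theta^4/2$, and its endpoint then has law $P(v,\cdot)$. Bound (5) holds for moves too.

*Step 2: one node multiplies.* A set of fewer than $M$ nodes dies in one round with probability at least $(r\beta)^M$. Hence

$$
\sum_s\mathbb P\big(1\le|\xi_s^{\{z\}}|<M\big)\le(r\beta)^{-M}.
$$

As $s_0\le H$, some $s\le s_0$ has $\sigma_1:=\mathbb P(|\xi_s^{\{z\}}|\ge M)\ge\theta/2$. A *burst* from $z$ expands all descendants of $z$ for $s$ rounds. It succeeds if it ends with at least $M$ nodes, and then outputs a uniformly random set $O$ of $M$ of them. The matrix $R(z,y)=\mathbb P(y\in O\mid\text{success})/M$ is invariant and stochastic. Put $m=\ell+1+s$.

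*Step 3: proof of (b).* Assume $A\ne\emptyset$. Independently declare each $y\in V$ a *ghost* with odds $\lambda(y)/2$. Let $\mathcal E$ be the event that $\xi_m^A$ contains a ghost. We certify it by the following algorithm, which rejects as soon as a step fails.

1. Make a move from a uniformly random $v\in A$, and let $z$ be its endpoint.
2. Continue with probability $\phi_A(z)/(\Lambda\,\mathbf 1_AP(z))$.
3. Make a burst from $z$, and accept if $O$ contains a ghost.

A burst is made from $z$ with probability $\sigma_0\phi_A(z)/(\Lambda|A|)\le1/(\Lambda|A|)$. It queries only bits and ghosts within distance $s$ of $z$, and a ball of radius $s$ has at most $\Lambda$ nodes. So step 3 queries each variable with probability at most $1/|A|$. Its variables are disjoint from those of step 1, and by (5) we may take $\delta=\bar\Delta K/|A|$.

Since $\lambda(O)\le1$, the set $O$ contains a ghost with probability at least $1-(1+\lambda(O)/2)^{-1}\ge\lambda(O)/3$. Thus we may take

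$$
\sigma=\frac{\sigma_0\sigma_1M}{3\Lambda|A|}\langle\phi_AR,\lambda\rangle .
$$

With doubled odds, the probability that $\xi_m^A$ contains no ghost is

$$
\mathbb E_{p'}\prod_{y\in\xi_m^A}(1+\lambda(y))^{-1}\ge\mathbb E_{p'}e^{-\lambda(\xi_m^A)}.
$$

Lemma 1 and the choice of $M$ give (7).

*Step 4: proof of (c).* Use (a) and (b) with $\ell=H$. If $|A|\le n$, then $\Lambda|A|\pi\le1$, so $\phi_A$ has sum $\Lambda|A|$. With $\lambda\equiv1/M$, Markov's inequality gives

$$
\mathbb P_{p'}\big(|\xi_m^A|<2|A|\big)\le e^{-14|A|/M}\le e^{-|A|/M}.
$$

Starting from $k\ge M$ nodes, the size doubles every $m$ rounds until it reaches $n$, except with probability $\sum_{i\ge0}e^{-2^ik/M}\le2e^{-k/M}$. After that, each period of $m$ rounds brings it below $n$ with probability at most $e^{-n/M}$. ∎

### C.4 From a constant horizon to a long one

**Lemma 7.** *There are constants $t_0$ and $K$ with the following property. If $\beta\le p\le1-3\beta$ and $\theta_{t_0}(p)\ge2\theta$, then $(p+2\beta,N^2)$ is $K$-thin.*

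*Proof.* We alternate Lemmas 5 and 6. Each pass increases the horizon exponentially, at a summable cost in $p$.

*Step 1: parameters.* Put

$$
\alpha_j=\beta2^{-j-2},\qquad d_j=c_1\alpha_j^5,\qquad p_j=p+2\sum_{i<j}\alpha_i\le p+\beta .
$$

Note that $2\sum_{j\ge1}d_j\le d_0\le\theta$ and $2d_0\le c_1\beta^5$. Given integers $k_0$ and $H_0$, let $M_j,\Lambda_j$ be the numbers (6) for $K=2k_j$ and $\alpha=\alpha_j$, and set

$$
k_{j+1}=M_j\lceil\log(4/d_{j+1})\rceil,\qquad H_{j+1}=\lfloor\exp(H_j^{1/5})\rfloor .
$$

With $c$ as in Lemma 6(c), we want the following for all $j$:

$$
H_j\ge\Lambda_j,\qquad
H_{j+1}\exp\Big(-\frac{\lfloor c\sqrt{H_j}/\Lambda_j\rfloor}{M_j}\Big)\le\frac{d_{j+1}}2,\qquad
\big(1-(r\beta)^{k_{j+1}}\big)^{H_j}\le d_{j+1}. \tag{8}
$$

Since $k_j\le k_0C^{j^2}$, these hold once $H_j$ exceeds a tower of exponentials of fixed height in $j+k_0$. For large $H_0$, the sequence $H_j$ is increasing and outgrows every such tower. So there is a function $F$, depending only on $\Delta,r,\varepsilon$, such that $H_0\ge F(k_0)$ implies (8) for all $j$.

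*Step 2: starting the induction.* Choose an integer $b$ with $(1-\theta)^b\le d_0/2$. Put $u_0=1$ and $u_{i+1}=u_i+F(b\bar\Delta^{2u_i})$, and let $t_0=u_I$ with $I=\lceil2b/d_0\rceil$. Some $i<I$ satisfies $\theta_{u_i}(p)-\theta_{u_{i+1}}(p)\le d_0/(2b)$. Take $k_0=b\bar\Delta^{2u_i}$ and $H_0=u_{i+1}$.

Any $k_0$ agents include $b$ at pairwise distance greater than $2u_i$. These survive to level $u_i$ independently, each with probability at least $\theta$. Each of them dies between levels $u_i$ and $H_0$ with probability at most $d_0/(2b)$. Hence $q_{k_0}(H_0,p)\le d_0$. We also have $\theta_{H_0}(p)\ge2\theta$, and $k_0$ is bounded by a constant.

*Step 3: the induction.* We claim that, up to and including the first $j$ with $H_j>N^2$,

$$
q_{k_j}(H_j,p_j)\le d_j,\qquad q_k(H_j,p_j)\le q_k(H_0,p)+2\sum_{i=1}^jd_i\quad\text{for all }k. \tag{9}
$$

This holds for $j=0$. Assume it for some $j$ with $H_j\le N^2$. Taking $k=1$ gives $\theta_{H_j}(p_j)\ge\theta$. By Lemma 5, $(p_j+\alpha_j,H_j)$ is $2k_j$-thin. Lemma 6(c) and (8) then give $q_{k_{j+1}}(H_{j+1},p_{j+1})\le d_{j+1}$.

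Now consider, at parameter $p_{j+1}$, a set of size $k$ that dies by level $H_{j+1}$. There are three cases.

- It dies by level $H_j$. This has probability at most $q_k(H_j,p_j)$.
- It stays nonempty and smaller than $k_{j+1}$ up to level $H_j$. By (8), this has probability at most $d_{j+1}$.
- It reaches size at least $k_{j+1}$ and then dies. By the Markov property, this has probability at most $d_{j+1}$.

This proves (9) for $j+1$. At the first $j$ with $H_j>N^2$, we obtain $\theta_{N^2}(p+\beta)\ge\theta$ and $q_{k_0}(N^2,p+\beta)\le2d_0\le c_1\beta^5$. By Lemma 5, $(p+2\beta,N^2)$ is $2k_0$-thin. ∎

### C.5 Linear speed

**Lemma 8.** *If $(p_0,N^2)$ is $K$-thin for a constant $K$, then (ii) and (iii) hold for all $p\ge p_0+\beta$.*

*Proof.* Apply Lemma 6 with $\alpha=\beta$ and $H=N^2$. The numbers $M,s_0,\Lambda$ are now constants, and part (c) gives (ii).

For (iii), choose $\ell=\lceil C\log^2N\rceil$ so that $\pi\le1/(22\Lambda M\log N)$. Then $m\le C\log^2N$. We track the potential $\Phi(A)=\sum_y\phi_A(y)$. For nonempty $A$, it satisfies $1\le\Phi(A)\le\min\{N,\Lambda|A|\}$.

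*Step 1: one period.* Fix $A$, and put $A'=\xi_m^A$, $X=\Lambda\mathbf 1_{A'}P$ and $\bar\phi=\phi_ARP$. Then $\phi_{A'}=\min\{1,X\}$, and $\bar\phi$ has sum $\Phi(A)$. If $g\ge0$ and $\sum_yP(x,y)g(y)\le1/(\Lambda M)$ for all $x$, then (7) gives

$$
\mathbb E\,e^{-\langle X,g\rangle}\le e^{-16\langle\bar\phi,g\rangle}. \tag{10}
$$

Let $U=\{y:\bar\phi(y)\ge1/8\}$. For $y\in U$, take $g=10\log N\cdot\mathbf 1_{\{y\}}$. Markov's inequality gives

$$
\mathbb P(X(y)<1)\le N^{-10}. \tag{11}
$$

Outside $U$, put $Y=\sum_{y\notin U}\phi_{A'}(y)$ and $u=\sum_{y\notin U}\bar\phi(y)$. Let $Z$ contain each $y\notin U$ independently with probability $\nu=1/(4\Lambda M)$. Let $\mathcal A$ be the event that $\sum_{y\in Z}P(x,y)\le4\nu$ for all $x$. By a Chernoff bound, $\mathbb P(\mathcal A^c)\le Ne^{-2\nu/\pi}\le N^{-10}$.

For fixed $X$, both $\mathbf 1_{\mathcal A}$ and $e^{-X(Z)}$ decrease with $Z$. Harris's inequality gives

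$$
\mathbb E_Z\big[\mathbf 1_{\mathcal A}e^{-X(Z)}\big]\ge\mathbb P(\mathcal A)\prod_{y\notin U}\big(1-\nu(1-e^{-X(y)})\big)\ge\mathbb P(\mathcal A)\,e^{-2\nu Y}.
$$

On $\mathcal A$ we may use (10) with $g=\mathbf 1_Z$. So the expectation of the left side over $X$ is at most

$$
\mathbb E_Z\,e^{-16\bar\phi(Z)}\le\exp\Big(-\nu\sum_{y\notin U}\big(1-e^{-16\bar\phi(y)}\big)\Big)\le e^{-4\nu u},
$$

because $1-e^{-16x}\ge4x$ on $[0,1/8]$. Therefore

$$
\mathbb E\,e^{-2\nu(Y-2u)}\le(1-N^{-10})^{-1}. \tag{12}
$$

Suppose that $X\ge1$ on $U$. Since $P=P'W$, Lemma 3(b) applies to $\bar\phi$, and

$$
\begin{aligned}
\Phi(A')-\Phi(A)&=\sum_{y\in U}(1-\bar\phi(y))+u+(Y-2u)\\
&\ge\frac{w^2}{d_G}\,\Phi(A)\Big(1-\frac{\Phi(A)}N\Big)+(Y-2u).
\end{aligned}\tag{13}
$$

*Step 2: many periods.* Fix $v$ and let $\Phi_j=\Phi(\xi_{jm}^{\{v\}})$ for $j\le N^2$. By (12) and Markov's inequality, the sum of the terms $Y-2u$ over a given interval of periods is below $-6\log N/\nu$ with probability at most $2N^{-12}$. Take a union bound over the intervals and over the failures in (11). With probability at least $1-N^{-6}$, we get from (13) that for all $i\le j\le N^2$,

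$$
\Phi_j\ge\Phi_i+\frac{w^2}{d_G}\sum_{k=i}^{j-1}\Phi_k\Big(1-\frac{\Phi_k}N\Big)-C\log N. \tag{14}
$$

Let $J=\lceil C'd_G\log N\rceil\le N^2$ for a large constant $C'$. Suppose that (14) holds and $\xi_{Jm}^{\{v\}}\ne\emptyset$. We claim that $\Phi_i>(1-\frac1{8\Lambda})N$ for some $i\le J$.

If not, put $h=w^2/(8\Lambda d_G)$ and $\Sigma_j=\sum_{k<j}\Phi_k\ge j$. Then $\Phi_j\ge h\Sigma_j-C\log N$. Once $j\ge2C\log N/h$, this gives $\Sigma_{j+1}\ge(1+h/2)\Sigma_j$. For large $C'$, that contradicts $\Sigma_J\le N^3$, and the claim follows.

Applying (14) from this $i$ to $J$, we conclude that with probability at least $1-N^{-6}$,

$$
\xi_{Jm}^{\{v\}}=\emptyset\qquad\text{or}\qquad\Phi_J\ge\Big(1-\frac1{4\Lambda}\Big)N. \tag{15}
$$

*Step 3: meeting in the middle.* Let $\tau=(2J+1)m\le Cd_G\log^3N$, and fix $v,v'$. Let $A$ be the set reached from $(v,0)$ at level $Jm$. Let $\hat A$ be the set at level $(J+1)m$ that reaches $(v',\tau)$. These two sets and the $m$ rounds between them are independent. By time reversal, (15) applies to both sets.

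If both have potential at least $(1-\frac1{4\Lambda})N$, then $|\hat A|\ge3N/(4\Lambda)$, and

$$
\langle\phi_AR,\mathbf 1_{\hat A}\rangle\ge|\hat A|-(N-\Phi(A))\ge N/(2\Lambda).
$$

By (7) with $\lambda=\mathbf 1_{\hat A}/M$, the set $A$ then fails to reach $\hat A$ with probability at most $e^{-cN}$. A union bound over $v,v'$ shows that $[0,\tau]$ is coupled with probability at least $1-N^{-3}$. Finally, a window of length $B$ contains $\lfloor B/\tau\rfloor$ independent windows of length $\tau$. ∎

### C.6 Conclusion

Suppose $p\ge p_c+5\beta$. If $\theta_{t_0}(p_c+2\beta)\le2\theta$, Lemma 4 gives $\mathbb P_{p_c}(\xi_N^V\ne\emptyset)\le Ne^{-cN}<1/2$. This contradicts the definition of $p_c$. So Lemma 7 applies at $p_c+2\beta$, and Lemma 8 gives (ii) and (iii).

Suppose $p\le p_c-5\beta$. If $\theta_{t_0}(p_c-3\beta)\ge2\theta$, Lemmas 7 and 8 give (ii) at $p_c$. Then $\mathbb P_{p_c}(\xi_N^V\neq\emptyset)>1/2$, again a contradiction. So Lemma 4 applies at $p_c-3\beta$ and gives (i). ∎

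## D Proof of Theorem 1

Since $B$ is polynomial in $N$, (2) gives $\theta_B\ge c$. Strong convexity gives $D_{\mathcal X}\le D\sqrt{8/\mu}$. If $T\le B$, only the initial records are used, the coverage is at least $\theta_B$, and $\bar R_T\le LD_{\mathcal X}T$ suffices. Otherwise, pad with zero losses up to a multiple $T'\le2T$ of $B$.

**The good event.** Let $O_t$ be the set of $v$ such that $(v,t)$ is reached from level $\max\{1,t-B\}$. Let $C_t$ be the set of $v\in S_t\cap O_t$ such that $(v,t)$ reaches level $t+B$. Let $\mathcal G$ be the event that

- some path $\Gamma$ joins level $1$ to level $T'+B$, and
- for all $1\le t\le T'$, the window $[t,t+B]$ is coupled and $C_t\ne\emptyset$.

To bound $\mathbb P(C_t=\emptyset)$, apply Theorem 4(ii) to the set $S_t\cap O_t$ at level $t+1$. This gives the bound $C\,\mathbb E\,e^{-c|S_t\cap O_t|}+Be^{-cN}$. The expectation equals the probability that $O_t$ misses an independent Bernoulli set of density $p(1-e^{-c})$. By (ii) and time reversal, it is at most $CBe^{-cN}$.

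Together with (ii) and (iii), this gives

$$
\mathbb P(\mathcal G^c)\le2T(NT)^{-3}+CT^2e^{-cN}\le\frac1{N^2T},
$$

provided that the constant in the assumption $T\le e^{cN}$ is small enough.

**An ideal process.** Draw in advance the priority and the sampling time that each agent would put in a record created in each block. For $k\le3$, let $z_k=0$ and $s_k=(k-1)B+1$. Given $z_k$ and $s_k$, let $x_k$ be the FTRL prediction for $z_k$. Let $u_k$ be the agent with the highest block-$k$ priority in $C_{s_k}$, or in $V$ if $C_{s_k}$ is empty. Put

$$
g_k=\nabla\ell_{s_k}(u_k,x_k),\qquad z_{k+3}=z_k+g_k,
$$

and let $s_{k+3}$ be the time drawn by $u_k$.

We claim that on $\mathcal G$, at the start of any round $t\in I_k$, the agents holding a record of index $k$ are exactly those of $O_t$, and all of them hold $z_k$ and $s_k$.

If $t>B$ and $v\in O_t$, coupling gives a path from the node of $\Gamma$ at level $t-B$ to $(v,t)$. This proves the claim for $k\le3$. For $k\ge4$, by induction, the records of index $k$ are created in round $s=s_{k-3}<t-2B$ by the agents of $S_s\cap O_s$. Agent $v$ holds the record of highest priority among the creators $u$ with $(u,s)\to(v,t)$. Every such $u$ lies in $C_s$, and if there is one then $v\in O_t$. Conversely, let $v\in O_t$ and $u\in C_s$. By coupling, $(u,s)$ reaches $\Gamma$ at level $s+B$, and $\Gamma$ at level $t-B$ reaches $(v,t)$. So $v$ holds the record of $u_{k-3}$, which proves the claim.

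In particular, $Q_t=S_t\cap O_t$ on $\mathcal G$. As $S_t$ and $O_t$ are independent, $\mathrm{cov}_T\ge\theta_B-\mathbb P(\mathcal G^c)/p\ge\theta_B-1/N$.

**The regret.** Define

$$
G_k=\sum_{t\in I_k}\frac{|S_t\cap O_t|}{|S_t|^2}\sum_{u\in S_t}\nabla\ell_t(u,x_k).
$$

By convexity, $\bar R_T\le\max_x\sum_k\langle G_k,x_k-x\rangle$ on $\mathcal G$. The event $\mathcal G^c$ changes the expectations by at most $2LD_{\mathcal X}$. We bound the sum separately over the three residue classes of $k$ modulo $3$.

Let $k\ge4$. All earlier terms in the class of $k$, and also $x_k$, are determined by the rounds up to block $k-2$ and by earlier priorities and sampling times. Condition on these. The time $s_k$ is uniform in $I_k$. For $t\in I_k$, the sets $S_t,O_t,C_t$ depend only on blocks $k-1$, $k$ and $k+1$, which are fresh.

By transitivity, $u_k$ is uniform in $V$ given $s_k$. For the same reason, every $\nabla\ell_t(u,x_k)$ has the same expected coefficient $\omega/N$ in $G_k$, where $\omega\in[0,1]$ does not depend on $k$. Hence the vectors $e_k=G_k-\omega Bg_k$, for $k\ge4$, are martingale differences along the class. Also $\|e_k\|_*\le2BL$ for all $k$.

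On $n$ linear losses of dual norm at most $L$, FTRL has regret at most $D^2/\eta+\eta L^2n/(2\mu)$ (Orabona, 2019, Chapter 7). For $n\le T/B$, this is at most $\mathcal R=\frac32DL\sqrt{T/(\mu B)}$.

Following Nemirovski et al. (2009), let $y_k$ be the predictions of a second copy of FTRL, run on the vectors $e_k/(2B)$. For every $x$,

$$
\begin{aligned}
\sum_k\langle G_k,x_k-x\rangle&=\omega B\sum_k\langle g_k,x_k-x\rangle+\sum_k\langle e_k,y_k-x\rangle+\sum_k\langle e_k,x_k-y_k\rangle\\
&\le3B\mathcal R+\sum_k\langle e_k,x_k-y_k\rangle .
\end{aligned}
$$

The last sum has mean zero: its first term vanishes because both copies start at the minimizer of $\psi$, and the others are martingale differences. Adding the three classes gives $\mathbb E[\bar R_T]\le9B\mathcal R+2LD_{\mathcal X}\le20DL\sqrt{BT/\mu}$. ∎

## E Proofs of the lower bounds

### E.1 Proof of Theorem 2

Take $x_+,x_-\in\mathcal X$ at distance $D_{\mathcal X}$, and a dual unit vector $w$ with $\langle w,x_+-x_-\rangle=D_{\mathcal X}$. Then $x_+$ maximizes and $x_-$ minimizes $\langle w,\cdot\rangle$ on $\mathcal X$. Put $n=h\min\{N,\bar\Delta^h\}$ and $a=1/(4n)$.

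Draw a uniform sign $\sigma$. Given $\sigma$, draw independent signs $\chi_{t,v}$ with mean $\sigma a$, and let $\ell_t(v,x)=L\chi_{t,v}\langle w,x\rangle$. We compare with $x_{-\sigma}$. Condition on the states of all agents in all rounds and on the algorithm's randomness. The signs of round $t$ are fresh, so a prediction $x$ has conditional expected excess loss $La\sigma\langle w,x-x_{-\sigma}\rangle\ge0$.

Suppose that $t\le h$, or that $(v,t)$ is not reached from level $t-h$. Then the decision of $v$ depends on at most $n$ of the signs. Their likelihood ratio is at most $((1+a)/(1-a))^n\le2$, so each value of $\sigma$ has posterior probability at least $1/3$. If $v$ predicts, its expected excess loss is therefore at least $LaD_{\mathcal X}/3$.

In expectation, at least $pNT(\gamma-\theta_h)$ predictions are of this kind. Each has weight at least $1/N$ in the regret, which proves (1).

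For (a), take $h=\lceil C\log(2/\gamma)\rceil$, so that $\theta_h\le\gamma/2$ by Theorem 4(i). For (b), choose first $k$ and then $h$ in (2) so that $\theta_h-\theta_B\le\zeta/2$. For (c), all agents crash together with probability $(r(1-p))^N$ in each round, so $\theta_h\le\gamma/2$ for some $h=e^{O(N)}$. ∎

### E.2 Proof of Theorem 3

As in Wan et al. (2024), we hide a sign in a distant set of agents during each block. Our losses are nonnegative and vanish at the comparator, so agents that know the sign cannot offset the regret of the others.

Let $b=\lfloor\gamma d_G/(6\lceil\log_2N\rceil)\rfloor$. For $U\subseteq V$, let $U^+$ be the set of agents within distance $b$ of $U$. We first find $U$ with

$$
|U|\ge\gamma N/9,\qquad|U^+|\le\gamma N/2 .
$$

Let $v_i$ be the size of a ball of radius $i$. A geodesic of length $d_G$ carries at least $d_G/(2i+1)$ disjoint such balls. With $N\ge2/\gamma$ covering the case $b=0$, this gives $v_{b\lceil\log_2N\rceil}\le\gamma N/2$. Hence some $i$ satisfies $v_{i+b}\le\min\{2v_i,\gamma N/2\}$.

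Let $U$ be the union of $\lfloor\gamma N/(2v_{i+b})\rfloor\ge\gamma N/(8v_i)$ balls of radius $i$ with independent uniform centers. Then $|U^+|\le\gamma N/2$ always, and $\mathbb E|U|\ge N(1-e^{-\gamma/8})\ge\gamma N/9$. Fix an outcome with $|U|\ge\gamma N/9$.

Divide time into $m=\lceil T/(b+1)\rceil\le d$ blocks of length at most $b+1$, and draw independent uniform signs $\sigma_1,\dots,\sigma_m$. In block $k$, give the agents of $U$ the loss $L|x_k-\sigma_k/\sqrt m|$, where $x_k$ is the $k$-th coordinate of $x$. Give all other agents zero loss. The point $(\sigma_1,\dots,\sigma_m,0,\dots,0)/\sqrt m$ has zero loss.

In a round $t$ of block $k$, the decision of an agent outside $U^+$ is independent of the pair $(\sigma_k,S_t\cap U)$. So each prediction by such an agent contributes at least $p|U|L/(N^2\sqrt m)$ to the expected regret. The expected number of these predictions is at least $\gamma pNT-pT|U^+|\ge\gamma pNT/2$. Hence

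$$
\mathbb E[\bar R_T]\ge\frac{\gamma^2p^2LT}{18\sqrt m}\ge\frac{\gamma^2p^2L}{18}\sqrt{\frac{(b+1)T}2},
$$

where we used $T\ge d_G\ge b+1$. The theorem follows from $b+1\ge\gamma d_G/(6\lceil\log_2N\rceil)$. ∎
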